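\documentclass[10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumptions}{Assumptions}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\title{A counting proof of the Gaussian limit for finite-variance interference in dense Poisson networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the limit theorem of Combes and Altman for dense wireless networks. Base stations (BSs) form a Poisson point process with intensity proportional to $\lambda$, and carry i.i.d.\ marks with a finite second moment. Interference is observed at finitely many fixed locations, from which the path-loss is integrable and square integrable. Centered and divided by $\sqrt{\lambda}$, it converges to a multivariate normal law as $\lambda\to\infty$. The proof rounds the received powers to finitely many levels and counts the BSs at each level. It uses no Laplace or Fourier transform, no continuity theorem and no general central limit theorem. Its only asymptotic calculation concerns a single Poisson variable, and is included.
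\end{abstract}

\section{Introduction}

A common model of a cellular network places the base stations (BSs) at the points of a Poisson point process (PPP). The interference seen by a user is then a \emph{shot noise}, a sum with one random term per BS. Combes and Altman~\cite{CA} use this model to study the \emph{load} of a BS, which is the integral over its cell of a function of position and interference.

They obtain exact formulas for the load and one limit theorem. In the plane, their formula for the $N$-th moment of the load reduces the problem to the joint law of the interference at $N$ locations. Their limit theorem says that, for fixed locations and under integrability conditions, this law is asymptotically Gaussian in \emph{dense networks}. We take this theorem, in the general form of \cite[Appendix~B-F]{CA}, as the main result to be proved.

\underline{Related work}:

The Gaussian limit of shot noise is classical~\cite{Rice}. The usual proof computes a transform by Campbell's exponential formula~\cite[Sec.~3.2]{Kingman}, expands the exponent to second order, and returns to distributions by a continuity theorem. This is the route of \cite{CA} and \cite[Prop.~1]{AM}. Under higher moment assumptions, rates of convergence have been obtained from cumulants~\cite{HS}, from the Berry--Esseen theorem~\cite{Inaltekin} and from the Malliavin--Stein method~\cite{KT}. A strong invariance principle for shot noise fields is proved in~\cite{LM}.

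The works closest in method concern sums of i.i.d.\ variables. Dobri\'c and Garmirian~\cite{DG} and Chin~\cite{Chin} prove the central limit theorem for variables with finitely many values, and extend it by approximation. This reduction is standard, and we borrow it. In their setting the numbers of occurrences of the values are dependent. This calls for multinomial asymptotics in~\cite{DG}, and for a mixture of two-valued laws in~\cite{Chin}. Our treatment of one Poisson variable is the familiar argument that derives Stirling's formula from the gamma integral~\cite{Maurey,Lou}.

\underline{Our contribution}:

For a PPP, the numbers of occurrences are independent \emph{by definition}. The reduction above therefore leaves only one Poisson variable to study, whatever the number of locations. This gives a short, complete proof of the theorem of~\cite{CA}, including its covariance formula. We assume only square integrable marks and an integrable, square integrable path-loss. The boundedness assumption of~\cite{CA} is not used. Neither the limit theorem nor the individual tools are new. The contribution is the proof, which does without the transform theory behind the usual argument.

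Section~\ref{sec:model} fixes the notation. Section~\ref{sec:dense} states the theorem and compares our proof with earlier ones. Section~\ref{sec:plane} applies it to the typical cell of a plane network, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{The model}\label{sec:model}

\subsection{The basic model}

Let $M$ be a Euclidean space, $m$ a $\sigma$-finite measure on $M$, and $\lambda>0$. We write $|\cdot|$ for Euclidean norms. The BS locations $\Phi=\{x_n\}$ form a PPP with intensity measure $\lambda m$. This means that the numbers of BSs in disjoint sets are independent, and the number in a set $A$ is Poisson with mean $\lambda m(A)$.

The marks $G_n$ are i.i.d.\ copies of a variable $G\geq0$, independent of $\Phi$. Given a measurable path-loss function $h:\RR^+\to\RR^+$, the \emph{interference} at $z$ is
\[
\cI(z)=\sum_n G_n h(|z-x_n|).
\]
The measure $m$, the function $h$, the law of $G$ and the locations $z_1,\dots,z_N\in M$ do not depend on $\lambda$.

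\begin{assumptions}[Two moments]\label{a:moments}
$\EE[G^2]<\infty$, and for $1\leq i\leq N$ and $p\in\{1,2\}$,
\[
\int_M h(|z_i-x|)^p\,m(dx)<\infty .
\]
\end{assumptions}

In \cite{CA} these conditions are imposed at every $z\in M$, and $h(|z-\cdot|)$ is also required to be essentially bounded. For plane networks we use the following setting.

\begin{assumptions}[Power law]\label{a:power}
$M=\RR^2$, $\EE[G^2]<\infty$, and $h(r)=Pr^{-\eta}$ for $r>0$, where $P>0$ and $\eta>2$.
\end{assumptions}

\subsection{The typical cell}

When discussing cells we take $m$ to be Lebesgue measure, and add a serving BS at the origin, which does not contribute to $\cI$. By Slivnyak's theorem this is the Palm version of the network used in~\cite{CA}. The cell and the load of the added BS are
\begin{align*}
\cC(0)&=\{z:|z|\leq|z-x_n|\text{ for all }n\},\\
\rho_0&=\int_{\cC(0)}f(z,\cI(z))\,dz,
\end{align*}
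where $f:M\times[0,\infty]\to[0,\infty]$ is measurable.

\section{Dense networks}\label{sec:dense}

\subsection{The Gaussian limit}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{a:moments}, the vector $\mathbf I=(\cI(z_1),\dots,\cI(z_N))$ has a finite mean and covariance matrix $\lambda\Sigma$, where
\[
\Sigma_{ii'}=\EE[G^2]\int_M h(|z_i-x|)\,h(|z_{i'}-x|)\,m(dx).
\]
Moreover, as $\lambda\to\infty$,
\[
\frac{\mathbf I-\EE[\mathbf I]}{\sqrt\lambda}\longrightarrow\cN(0,\Sigma)
\quad\text{in distribution.}
\]
The matrix $\Sigma$ may be singular.
\end{theorem}

The idea is as follows. Round the received powers to finitely many levels. The interference becomes a fixed linear combination of independent Poisson counts, each of which is asymptotically normal. After normalization, the variance of the rounding error does not depend on $\lambda$, so one fine rounding works for all densities at once. The full proof is in Appendix~\ref{sec:proofmain}.

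\subsection{Comparison with earlier proofs}

The two briefest earlier arguments we know both delegate the passage to the limit to a general theorem.
\begin{itemize}
\item \emph{Superposition.} For integer $\lambda$, the vector $\mathbf I$ is a sum of $\lambda$ i.i.d.\ vectors. One quotes the multivariate central limit theorem, which contains the difficulty, and then handles the fractional part of $\lambda$.
\item \emph{Characteristic functions.} One quotes the exponential formula, expands it, and quotes L\'evy's continuity theorem in $\RR^N$. The usual proof of the latter needs a tightness estimate, weak compactness and Fourier uniqueness.
\end{itemize}
With those theorems granted, both arguments take only a few lines. Our saving is in the total amount that has to be proved. The exponential formula is itself established for step functions and extended by a monotone limit~\cite[Sec.~3.2]{Kingman}. We apply that approximation directly to the desired conclusion. The exponential formula, its expansion and the continuity theorem then all drop out, and one application of dominated convergence on the real line (Proposition~\ref{prop:poisson}) takes their place.

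\section{Plane networks}\label{sec:plane}

\subsection{Moments of the cell load}

To apply Theorem~\ref{th:main} within a cell, we need the conditional law of the interference. Let $\cB=\cB(z_1,\dots,z_N)$ be the union of the open balls with centers $z_i$ and radii $|z_i|$. Let $\cI_{\cB}$ be the interference from the BSs outside $\cB$.

\begin{theorem}\label{th:load}
Let $m$ be Lebesgue measure. Given $z_1,\dots,z_N\in\cC(0)$, the vector $\mathbf I$ has the unconditional law of $(\cI_{\cB}(z_i))_{i\leq N}$. Furthermore, in $[0,\infty]$,
\[
\EE[\rho_0^N]=\int_{M^N}e^{-\lambda m(\cB)}\,
\EE\Big[\prod_{i=1}^N f(z_i,\cI_{\cB}(z_i))\Big]dz_1\cdots dz_N .
\]
\end{theorem}

This is the moment formula of \cite[Sec.~V-A]{CA}, which extends~\cite{FZ}. It is proved in Appendix~\ref{sec:proofload} for completeness. That argument condenses the one in~\cite{CA} and goes back to Robbins~\cite{Robbins}; we claim no new idea for it.

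\subsection{Power law path-loss}

The next two corollaries contain the statements of \cite[Sec.~V-D]{CA}.

\begin{corollary}\label{cor:closed}
Let Assumptions~\ref{a:power} hold, and let $\Phi$ be homogeneous with intensity $\lambda$ on a closed set $\cM\subset\RR^2$. For fixed $z_1,\dots,z_N\notin\cM$, the conclusions of Theorem~\ref{th:main} hold with
\[
\Sigma_{ii'}=\EE[G^2]P^2\int_{\cM}\big(|z_i-x|\,|z_{i'}-x|\big)^{-\eta}dx .
\]
\end{corollary}
\begin{proof}
There is $\delta>0$ such that every $z_i$ is at distance at least $\delta$ from $\cM$. The integrals in Assumptions~\ref{a:moments} are then at most $2\pi P^p\int_\delta^\infty r^{1-p\eta}dr$, which is finite since $\eta>2$.
\end{proof}

\begin{corollary}\label{cor:cell}
Let Assumptions~\ref{a:power} hold, let $m$ be Lebesgue measure, and fix $z_1,\dots,z_N\neq0$. Given $z_1,\dots,z_N\in\cC(0)$, the conclusions of Corollary~\ref{cor:closed} hold with $\cM=\RR^2\setminus\cB$. For a single location $z$, the limiting variance is
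\[
\pi\,\EE[G^2]P^2|z|^{2-2\eta}/(\eta-1).
\]
\end{corollary}
\begin{proof}
The set $\cB$ is open and contains each $z_i$, so Theorem~\ref{th:load} and Corollary~\ref{cor:closed} apply. For one location, the integral is $2\pi\int_{|z|}^\infty r^{1-2\eta}dr$.
\end{proof}

It matters that the locations are fixed. The map $x\mapsto(x-z)/|z|$ shows that the conditional law of $|z|^\eta\cI(z)$ depends on $(\lambda,z)$ only through $\lambda|z|^2$. The weight $e^{-\lambda\pi|z|^2}$ in the formula for $\EE[\rho_0]$ is concentrated where this quantity is of order one. Corollary~\ref{cor:cell} therefore does not imply that a Gaussian approximation inside the load integral becomes exact.

\section{Conclusion}\label{sec:conclusion}

Under two moment assumptions, the Gaussian limit of the interference at fixed locations follows from that of a single Poisson count. Independence of the counts settles the case of finitely many power levels. A mean square bound, uniform in the density, extends it to the general case. This recovers the limit theorem of Combes and Altman at full strength without transforms. We have not addressed rates of convergence.

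\appendices

\section{Auxiliary results}

\subsection{Standard facts}

Besides the basic theorems of integration, we use two textbook facts.
\begin{itemize}
\item \emph{Marking} \cite[Sec.~5.2]{Kingman}. The pairs $(x_n,G_n)$ form a PPP on $M\times\RR^+$ with intensity measure $\lambda\nu$, where $\nu$ is the product of $m$ and the law of $G$.
\item \emph{Equivalent definitions of convergence in distribution} \cite[Lemma~2.2]{vdV}. For random vectors, one may test it on distribution functions at the continuity points of the limit, on bounded continuous functions, or on bounded Lipschitz functions.
\end{itemize}

\subsection{A single Poisson count}

\begin{proposition}\label{prop:poisson}
If $\Pi$ is Poisson with mean $t$, then $(\Pi-t)/\sqrt t\to\cN(0,1)$ in distribution as $t\to\infty$.
\end{proposition}
\begin{proof}
For an integer $k\geq1$, integration by parts and the substitution $s=k+y\sqrt k$ give
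\[
\PP[\Pi\leq k]=\frac{\int_t^\infty s^ke^{-s}ds}{\int_0^\infty s^ke^{-s}ds}
=\frac{\int_{(t-k)/\sqrt k}^\infty q_k(y)\,dy}{\int_{\RR}q_k(y)\,dy}.
\]
Here $q_k(y)=0$ for $y\leq-\sqrt k$, and otherwise
\[
q_k(y)=\Big(1+\frac y{\sqrt k}\Big)^ke^{-y\sqrt k}
=\exp\Big(-\int_0^y\frac{w\,dw}{1+w/\sqrt k}\Big).
\]
So $q_k(y)\to e^{-y^2/2}$ as $k\to\infty$. The last denominator lies in $(0,1+|y|]$, so $q_k(y)\leq e^{-y^2/(2+2|y|)}$, which is integrable.

Fix $a\in\RR$ and take $k=\lfloor t+a\sqrt t\rfloor$. Then $(t-k)/\sqrt k\to-a$, and dominated convergence gives
\[
\PP[\Pi\leq t+a\sqrt t]\to\frac1{\sqrt{2\pi}}\int_{-a}^\infty e^{-y^2/2}dy .
\]
By symmetry, this is the standard normal distribution function at $a$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proofmain}

\begin{proof}
A BS at $x$ with mark $g$ contributes the vector
\[
u(x,g)=\big(g\,h(|z_i-x|)\big)_{i\leq N}
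\]
to $\mathbf I$. By Assumptions~\ref{a:moments}, $u\in L^1(\nu)\cap L^2(\nu)$. For $\RR^N$-valued functions $v$ in this space, write
\[
W_\lambda(v)=\frac1{\sqrt\lambda}\Big(\sum_n v(x_n,G_n)-\lambda\int v\,d\nu\Big),
\]
$\Sigma(v)=\int vv^{\top}d\nu$ and $\|v\|^2=\int|v|^2d\nu$. Note that $\Sigma(u)=\Sigma$.

\emph{a) Counting.} Let $v=\sum_{j=1}^J a_j\mathbf 1_{A_j}$ be a step function, meaning that $a_j\in\RR^N$ and the $A_j$ are disjoint sets of finite measure. If $\Pi_j$ is the number of pairs $(x_n,G_n)$ in $A_j$, then
\[
W_\lambda(v)=\sum_{j=1}^J a_j\,\frac{\Pi_j-\lambda\nu(A_j)}{\sqrt\lambda}.
\]
The $J$ fractions are independent and centered, with variances $\nu(A_j)$. Hence $W_\lambda(v)$ has mean zero and covariance $\Sigma(v)$, and $\EE|W_\lambda(v)|^2=\|v\|^2$. By Proposition~\ref{prop:poisson}, the $j$-th fraction tends to $\cN(0,\nu(A_j))$; it vanishes if $\nu(A_j)=0$. By independence the fractions converge jointly, so
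\begin{equation}\label{eq:step}
W_\lambda(v)\to\cN(0,\Sigma(v))\quad\text{in distribution.}
\end{equation}

\emph{b) Rounding.} Put $u_k=\min(k,2^{-k}\lfloor2^ku\rfloor)$, coordinate by coordinate. This is a step function, since it takes finitely many values and vanishes outside the set $\{|u|\geq2^{-k}\}$, which has finite measure. Also $0\leq u_k\uparrow u$, so $\varepsilon_k:=\|u-u_k\|\to0$.

Fix $\lambda$. Monotone convergence gives $\EE[\mathbf I]=\lambda\int u\,d\nu$, which is finite, and
\[
W_\lambda(u_l)\xrightarrow[l\to\infty]{}W_\lambda(u)=\frac{\mathbf I-\EE[\mathbf I]}{\sqrt\lambda}\quad\text{a.s.}
\]
Apply a) to the step function $u_l-u_k$ and use Fatou's lemma:
\begin{equation}\label{eq:error}
\EE|W_\lambda(u)-W_\lambda(u_k)|^2\leq\liminf_{l\to\infty}\|u_l-u_k\|^2=\varepsilon_k^2 .
\end{equation}
In particular $W_\lambda(u)$ has covariance $\lim_k\Sigma(u_k)=\Sigma$, which proves the first claim.

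\emph{c) Conclusion.} Let $(Z,Z_k)$ be a centered Gaussian vector in $\RR^{2N}$ whose covariance is the Gram matrix in $L^2(\nu)$ of the coordinates of $(u,u_k)$. Then $Z\sim\cN(0,\Sigma)$, $Z_k\sim\cN(0,\Sigma(u_k))$ and $\EE|Z-Z_k|^2=\varepsilon_k^2$. For a bounded $1$-Lipschitz function $\varphi$, this and \eqref{eq:error} give
\begin{multline*}
|\EE\varphi(W_\lambda(u))-\EE\varphi(Z)|\\
\leq2\varepsilon_k+|\EE\varphi(W_\lambda(u_k))-\EE\varphi(Z_k)| .
\end{multline*}
By \eqref{eq:step}, the last term tends to $0$ as $\lambda\to\infty$. The upper limit of the left side is thus at most $2\varepsilon_k$ for every $k$, so it is $0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:load}}\label{sec:proofload}

\begin{proof}
The event $A=\{z_1,\dots,z_N\in\cC(0)\}$ says exactly that $\Phi$ has no point in $\cB$, so $\PP[A]=e^{-\lambda m(\cB)}$. On $A$ we have $\cI=\cI_{\cB}$. Since $\cI_{\cB}$ involves only the marked points outside $\cB$, it is independent of $A$. This proves the first claim, and shows that
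\[
\EE\Big[\mathbf 1_A\prod_i f(z_i,\cI(z_i))\Big]
=e^{-\lambda m(\cB)}\,\EE\Big[\prod_i f(z_i,\cI_{\cB}(z_i))\Big].
\]
By Tonelli's theorem, the integral of the left side over $M^N$ is $\EE[\rho_0^N]$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CA} R.~Combes and E.~Altman, ``Flow-level performance of random wireless networks,'' arXiv:1307.7375, 2013.

\bibitem{Rice} S.~O. Rice, ``Mathematical analysis of random noise,'' \emph{Bell Syst. Tech. J.}, vol.~23, pp.~282--332, 1944.

\bibitem{Kingman} J.~F.~C. Kingman, \emph{Poisson Processes}. Oxford University Press, 1993.

\bibitem{AM} T.~Aburayama and N.~Miyoshi, ``Scaling limits of stationary determinantal shot-noise fields,'' arXiv:2303.05011, 2023.

\bibitem{HS} L.~Heinrich and V.~Schmidt, ``Normal convergence of multidimensional shot noise and rates of this convergence,'' \emph{Adv. Appl. Probab.}, vol.~17, 1985.

\bibitem{Inaltekin} H.~Inaltekin, ``Gaussian approximation for the wireless multi-access interference distribution and its applications,'' arXiv:1204.3812, 2012.

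\bibitem{KT} M.~Khabou and G.~L. Torrisi, ``Gaussian approximation and moderate deviations of Poisson shot noises with application to compound generalized Hawkes processes,'' \emph{Adv. Appl. Probab.}, vol.~57, pp.~305--345, 2025.

\bibitem{LM} R.~Lachi\`eze-Rey and S.~Muirhead, ``Asymptotics for the critical level and a strong invariance principle for high intensity shot noise fields,'' arXiv:2111.09180, 2021.

\bibitem{DG} V.~Dobri\'c and P.~Garmirian, ``A new direct proof of the central limit theorem,'' arXiv:1507.00357, 2015.

\bibitem{Chin} C.~W. Chin, ``Deriving the central limit theorem from the de Moivre--Laplace theorem,'' \emph{Statist. Probab. Lett.}, vol.~182, 109293, 2022.

\bibitem{Maurey} B.~Maurey, ``Formule de Stirling, \`a partir d'une suite de fonctions int\'egrables,'' lecture notes, Pr\'epa agreg, Universit\'e Paris~7, 2005--2006.

\bibitem{Lou} H.~Lou, ``A short proof of Stirling's formula,'' arXiv:1312.5019, 2013.

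\bibitem{FZ} S.~G. Foss and S.~A. Zuyev, ``On a Voronoi aggregative process related to a bivariate Poisson process,'' \emph{Adv. Appl. Probab.}, vol.~28, pp.~965--981, 1996.

\bibitem{Robbins} H.~E. Robbins, ``On the measure of a random set,'' \emph{Ann. Math. Statist.}, vol.~15, pp.~70--74, 1944.

\bibitem{vdV} A.~W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}
\end{document}
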